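# Exact Constants in Learning through Empirical Gain Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical gain maximization (EGM), introduced by Feng and Wu, covers Tukey regression, truncated least squares, Geman–McClure regression and maximum correntropy. When the response has only a $(1+\epsilon)$-th moment, $0<\epsilon\le1$, their error bounds have the same order for all of these gains. We determine exactly how far those bounds can be improved at high confidence, for nonparametric classes with entropy exponent below $(1+\epsilon)/\epsilon$. In a common unit, the worst-case squared error is $2K(\phi)$ for optimally tuned EGM with gain $\phi$, where $K$ is an explicit functional. It is $2L_\epsilon$ for the best estimator with values in the hypothesis space, where $1<L_\epsilon\le\sqrt2$, and exactly $1$ for the best estimator of any kind. Under a second moment, Tukey, Geman–McClure and correntropy regression attain $2L_\epsilon$. No exactly mean-calibrated gain does, and truncated least squares needs 59% more data. Under a lower moment all four classical gains fall short, while one explicit gain attains $2L_\epsilon$ for a whole interval of $\epsilon$.

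## 1. Introduction, Motivation, and Preliminaries

This paper studies regression when all that is known about the noise is a bound on one low moment of the response. Feng and Wu [8] analyzed a family of bounded nonconvex losses in this setting and asked, as their first fundamental question, which gain function should be chosen. We show that for heavy tails the answer lies in the leading constant of the error, and we compute that constant.

### 1.1 Problem Formulation

Let $\mathbf z=\{(X_i,Y_i)\}_{i=1}^n$ be drawn independently from a law $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$ is infinite. The target $f^\star=\mathbb E(Y|X)$ lies in a space $\mathcal H$ of functions bounded by $M$. Given a gain $\phi$ and a scale $\sigma>0$, EGM returns any

$$f_{\mathbf z,\sigma}\in\arg\max_{f\in\mathcal H}\frac1n\sum_{i=1}^n\phi\Big(\frac{Y_i-f(X_i)}{\sigma}\Big).$$

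Fix $0<\epsilon\le1$, write $p=1+\epsilon$ and $p'=p/\epsilon$, and suppose that $\mathbb E|Y|^p\le v$. For a failure probability $\delta$, put

$$t=\log\frac1\delta,\qquad a=\Big(\frac{nv}{t}\Big)^{1/p},\qquad r=2Mv^{1/p}\Big(\frac tn\Big)^{1/p'}.$$

We measure scales in units of $a$ and squared $L^2$ errors in units of $r$. **Limits are taken along an arbitrary sequence $(n,\delta)$ with $t\to\infty$ and $t/n\to0$.** This is the usual regime for sharp deviation constants, and $t$ may grow arbitrarily slowly.

### 1.2 Motivating Scenarios

**Scenario I: Rates for EGM.** If $\mathcal H$ has entropy exponent $q$, Corollaries 8 and 10 of [8] bound the squared error by a multiple of $\log(2/\delta)\,n^{-\epsilon/((1+\epsilon)(1+q))}$. For much lighter tails, their bounds favor exactly mean-calibrated gains, such as that of truncated least squares. No lower bounds on the error are given.

**Scenario II: Rates for heavy-tailed regression.** Rates are known for aggregation [2], least squares [6, 10, 11], Huber regression [6, 7], and minimax estimation in nonparametric and linear models [14, 16]. The exponent $\epsilon/(1+\epsilon)$ already appears in this literature, and we do not claim it as new. These results hold up to constants or logarithms, so they cannot rank methods that share a rate.

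**Scenario III: Constants for a scalar mean.** Catoni [4] attained the optimal constant $\sqrt2$ under a variance bound, using monotone scores confined to a logarithmic envelope. Lee and Valiant [12] removed the need to know the variance, by a correction step that uses the score of the quartic gain. The envelope was extended to $\epsilon<1$ in [3, 13], and van Parys and Zwart [17] showed that the resulting constant is minimax. In our notation it is

$$L_\epsilon=\sqrt{1+\epsilon}\,(1-\epsilon)^{\frac{1-\epsilon}{2(1+\epsilon)}}\in(1,\sqrt2],\qquad L_1=\sqrt2 .$$

To our knowledge, exact constants for nonparametric regression under a moment bound have not been determined, either for a given loss or in the minimax sense.

### 1.3 Objectives and Contributions

Call an estimator *proper* if it takes values in $\mathcal H$, as EGM does. Our objective is to find how much can be gained by improving the analysis of EGM, by changing the gain, and by leaving EGM altogether.

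- We compute the exact worst-case constant of EGM for every strongly mean-calibrated gain and every deterministic scale. At the best scale it is $2K(\phi)$, and on convex spaces it is $K(\phi)$ (Theorem 5).
- We show that the minimax constant of proper estimators, in the worst case over $\mathcal H$, is $2L_\epsilon$ (Theorem 6). We characterize the gains that attain it and decide the matter for every mean-calibrated gain named in [8] (Proposition 3 and Theorem 4).
- We show that the corresponding constant for arbitrary estimators is $1$, for every $\epsilon\in(0,1]$ (Theorem 7). Thus the scalar constant $L_\epsilon$ limits every gain, but it is not the limit of the regression problem.

### 1.4 Roadmap and Notation

Section 2 explains the constants informally. Section 3 defines $K(\phi)$ and sorts the gains. Sections 4 and 5 state the learning results, and Section 6 concludes. The theorems are proved in the appendix.

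We write $\|\cdot\|$ for the norm of $L^2(\rho_X)$ and $\|\cdot\|_n$ for its empirical version. Expectation and sample average are denoted by $P$ and $P_n$. The constant $C$ may change from line to line.

## 2. A First Look at the Constants

This section is heuristic and is not used in the proofs.

The moment bound is an average over $X$, so all of it can be spent on a rare region. Suppose that two hypotheses equal $M$ and $-M$ on a region of mass $\pi$ and agree elsewhere. Choosing between them means deciding whether a scalar mean is $M\pi$ or $-M\pi$. They can therefore be confused until their squared distance $4M^2\pi$ reaches $2L_\epsilon r$. EGM makes this decision with the score of its gain, which replaces $L_\epsilon$ by $K(\phi)$.

An unrestricted estimator can return the midpoint of the two hypotheses, and its hardest case is different. Outliers of height $a$ and probability $t/n$ are absent from the sample with probability about $\delta$. They can raise $f^\star$ by $2M$ on a region with $4M^2\pi=r$. If that region is one of many candidates, hedging does not help, and the error is $r$.

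Pairwise tests combined with Jung's theorem, the benchmark discussed for vector means in [9], would give only the upper bound $L_\epsilon r$. To reach $r$ we compare many hypotheses at once.

## 3. Formulating the Constant of a Gain Function

### 3.1 Definitions and Examples

The word *gain* will always mean a strongly mean-calibrated gain in the sense of [8].

**Definition 1.** A *gain* is an integrable Lipschitz function $\phi(u)=\psi(u^2)\ge0$, nonincreasing in $|u|$, such that $\psi'$ is Lipschitz on $[0,1)$ and $c_0=-\psi'(0)>0$. It is *exactly mean-calibrated* if $\psi'$ is constant on $[0,1)$.

The *score* $s=-\phi'/(2c_0)$ is defined on the set $U$ of nonzero points at which $\phi$ is differentiable. This set is symmetric and has full measure. The score is odd, and

$$s(u)=u+O(|u|^3),\qquad |s(u)|\le C\min\{|u|,1\},\qquad |s(u)-u|\le C|u|^p. \tag{1}$$

The six mean-calibrated gains named in [8] are as follows.

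| Gain | $\phi(u)$ | $s(u)$ inside the support |
|---|---|---|
| Triweight (Tukey) | $(1-u^2)_+^3$ | $u(1-u^2)^2$ |
| Quartic | $(1-u^2)_+^2$ | $u(1-u^2)$ |
| Epanechnikov (truncated square) | $(1-u^2)_+$ | $u$ |
| Cauchy (Geman–McClure) | $(1+u^2)^{-1}$ | $u(1+u^2)^{-2}$ |
| Gaussian (correntropy) | $e^{-u^2/2}$ | $ue^{-u^2/2}$ |
| Cosine | $\cos(\pi u/2)$ on $[-1,1]$ | $(2/\pi)\sin(\pi u/2)$ |

*Table 1: Gains and their scores.*

**Example (Hyperbolic gain).** For $R\ge e$, let

$$\phi_R(u)=\int_{\min\{|u|,1\}}^1\operatorname{arsinh}(Rw)\,dw .$$

Since $\operatorname{arsinh}(R\sqrt x)/\sqrt x$ is smooth on $[0,1]$, this is a gain. Its score is $R^{-1}\operatorname{arsinh}(Ru)$ for $|u|<1$ and zero for $|u|>1$.

**Definition 2.** For $\lambda,\tau>0$, let $s_\lambda(u)=\lambda s(u/\lambda)$ and

$$B(\lambda)=\sup_{u\in\lambda U}\frac{e^{s_\lambda(u)}-1-u}{|u|^p},\qquad K(\phi,\tau)=\inf_{\lambda>0}\Big\{\frac\tau\lambda+B(\lambda)\Big(\frac\lambda\tau\Big)^{\epsilon}\Big\}.$$

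Set $K(\phi,0)=K(\phi,\infty)=\infty$ and $K(\phi)=\inf_\tau K(\phi,\tau)$. The gain is *efficient* if $K(\phi)=L_\epsilon$.

### 3.2 Categorizing Gain Functions

Elementary maximization gives

$$b_0:=\sup_{u>0}\frac{u-1}{u^p}=\frac{\epsilon^\epsilon}{p^p},\qquad b_1:=\sup_{u>0}\frac{\sqrt{1+u^2}-1}{u^p}=\frac{\epsilon^\epsilon(1-\epsilon)^{(1-\epsilon)/2}}{(1+\epsilon)^{(1+\epsilon)/2}},$$

with $0^0=1$. For $\epsilon<1$, the second supremum is attained where $\sqrt{1+u^2}=1/\epsilon$. Note that $L_\epsilon=(b_1/b_0)^{1/p}$.

**Proposition 3.** *The function $B$ attains its minimum. If $\lambda$ is a minimizer, then $K(\phi)=(B(\lambda)/b_0)^{1/p}$, and this value is attained at $\tau=\lambda(\epsilon B(\lambda))^{1/p}$. Moreover $K(\phi)\ge L_\epsilon$, with equality if and only if, for some $\lambda>0$,*

$$-\log(1-u+b_1u^p)\le s_\lambda(u)\le\log(1+u+b_1u^p)\quad\text{for all positive }u\in\lambda U. \tag{2}$$

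*Proof.* The function $\lambda^pB(\lambda)=\sup_{u\in U}(e^{\lambda s(u)}-1-\lambda u)/|u|^p$ is finite by (1) and convex, hence continuous. A point with $s(u)>0$ shows that it grows exponentially. A large negative $u$ shows that it is at least a positive multiple of $\lambda$. Thus $B(\lambda)\to\infty$ at both ends of $(0,\infty)$, and the minimum is attained. Minimizing over $\tau$ gives the formula.

Multiplying the inequalities $e^{\pm s_\lambda(u)}\le1\pm u+B(\lambda)|u|^p$ gives $(1+B(\lambda)|u|^p)^2\ge1+u^2$. Hence $B(\lambda)\ge b_1$. Finally, (2) is the statement $B(\lambda)\le b_1$. ∎

Condition (2) is the envelope of [3, 4, 13], where it is a sufficient condition imposed on monotone scores. Theorem 5 will show that it is necessary and sufficient for EGM, whose scores redescend.

**Theorem 4.**

1. *For $\epsilon=1$, the triweight, quartic, Cauchy and Gaussian gains are efficient. The cosine gain is not, and no exactly mean-calibrated gain is.*
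2. *For $0<\epsilon<1$, no gain in Table 1 is efficient.*
3. *The hyperbolic gain $\phi_R$ is efficient for every $\epsilon\in[e/R,1]$.*
4. *The Epanechnikov gain has $K(\phi)=p(\epsilon\lambda_0)^{-\epsilon/p}$, where $\lambda_0=1.2564\ldots$ is the positive root of $e^\lambda=1+2\lambda$.*

## 4. A Sober Look at the Limits of Empirical Gain Maximization

### 4.1 Distribution-Free Learning with EGM

We use the two assumptions of [8], with a restriction on $q$ that holds whenever $q<2$.

**Assumption 1.** $\mathcal H$ is a compact set of continuous functions with $\|f\|_\infty\le M$. Its sup-norm covering numbers satisfy $\log\mathcal N(\mathcal H,\gamma)\le c\gamma^{-q}$ for all $\gamma>0$, for some $c>0$ and $0<q<p'$.

**Assumption 2.** $\mathbb E|Y|^p\le v$ and $f^\star\in\mathcal H$.

Call $\mathcal H$ *admissible* if it satisfies Assumption 1. The normalized worst-case error of an estimator $\hat f$ is

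$$\mathcal R(\hat f,\mathcal H)=\inf\Big\{\kappa\ge0:\ \sup_\rho\Pr\big(\|\hat f-f^\star\|^2>\kappa r\big)\le\delta\Big\},$$

where $\rho$ ranges over all laws satisfying Assumption 2. Fix a continuous function $g_\circ$ and points $x_0,x_1$ with $g_\circ(x_0)=0$ and $g_\circ(x_1)=\|g_\circ\|_\infty=M$.

**Theorem 5.** *Let $\phi$ be a gain, and let the deterministic scales satisfy $\sigma/a\to\tau\in[0,\infty]$.*

1. *For every admissible $\mathcal H$, $\limsup\mathcal R(f_{\mathbf z,\sigma},\mathcal H)\le2K(\phi,\tau)$. If $\mathcal H$ is also convex, the bound is $K(\phi,\tau)$.*
2. *For $\mathcal H=\{g_\circ,-g_\circ\}$, we have $\mathcal R(f_{\mathbf z,\sigma},\mathcal H)\to2K(\phi,\tau)$. For every convex admissible $\mathcal H$ containing $\pm g_\circ$, the limit is $K(\phi,\tau)$.*

The next theorem compares EGM with all proper estimators.

**Theorem 6.** *For every admissible $\mathcal H$,*

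$$\limsup\ \inf_{\hat f\ \mathrm{proper}}\mathcal R(\hat f,\mathcal H)\le2L_\epsilon .$$

*For $\mathcal H=\{g_\circ,-g_\circ\}$, the infimum tends to $2L_\epsilon$.*

We record three consequences.

- By passing to subsequences, no deterministic choice of scales improves on $2K(\phi)$. So, in the worst case over $\mathcal H$, tuned EGM is asymptotically minimax among proper estimators exactly when its gain is efficient.
- The entropy affects neither the exponent nor the constant. The factor $1+q$ in the exponent of [8] can be removed for $q<p'$.
- The convex case covers standard spaces. An example is any sufficiently large ball of $C^\alpha([0,1]^d)$ with $d/\alpha<p'$, intersected with $\{\|f\|_\infty\le M\}$.

### 4.2 Case Studies and Applications

For $\epsilon=1$, we have $r=2M\sqrt{vt/n}$, so the sample size needed for a given error is proportional to the square of the constant. Table 2 lists the constants. Its entries equal to $1$ come from Theorem 7 below.

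| Method | Best $\sigma/a$ | Worst $\mathcal H$ | Worst convex $\mathcal H$ |
|---|---|---|---|
| Truncated least squares | $1.121$ | $3.569$ | $1.784$ |
| Tukey regression | $\sqrt6$ | $2\sqrt2$ | $\sqrt2$ |
| Geman–McClure regression | $\sqrt6$ | $2\sqrt2$ | $\sqrt2$ |
| Maximum correntropy | $\sqrt{3/2}$ | $2\sqrt2$ | $\sqrt2$ |
| Best proper estimator | | $2\sqrt2$ | $1$ |
| Best estimator | | $1$ | $1$ |

*Table 2: Exact constants under a second moment (decimals rounded).*

Truncated least squares needs $2/\lambda_0\approx1.59$ times as many observations as Tukey regression. The preference for exactly mean-calibrated gains, which [8] draws from light-tailed noise, is therefore reversed under a second moment.

## 5. Further Insights and Perspectives

### 5.1 Devising an Estimator beyond Gain Functions

Fix $\eta>0$ and an integer $k\ge2$. Let $\mathcal H_k$ be the set of averages of $k$ members of $\mathcal H$, with repetitions allowed. Put $\mu=p'/a$ and $b=(1+\eta)b_0$. For $f\in\mathcal H$ and $g\in\mathcal H_k$, define

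$$T_{f,g}(x,y)=1+\mu\,\frac{g(x)-f(x)}{2M}\,\big(y-f(x)\big)+b|\mu y|^p .$$

This is positive once $a$ is large. Test variables of this form are familiar from the duality for a scalar mean under a moment bound [1]. Retain the hypotheses in

$$\mathcal S=\Big\{f\in\mathcal H:\ \sup_{g\in\mathcal H_k}P_n\Big(1-\frac1{T_{f,g}}\Big)\le(1+2\eta)\frac{p't}{n}\Big\}.$$

Choose $f_1,\dots,f_k\in\mathcal S$, with mean $\bar f$, to *maximize* the spread

$$V_n=\frac1k\sum_{j=1}^k\|f_j-\bar f\|_n^2 .$$

The estimator $\hat f_{k,\eta}$ is the mean of this tuple, or $0$ if $\mathcal S$ is empty. Using $k$-term averages in place of the convex hull is Maurey's device.

**Theorem 7.**

1. *For every admissible $\mathcal H$, $\limsup\mathcal R(\hat f_{k,\eta},\mathcal H)\le(1+2\eta)\frac{k+1}{k-1}$.*
2. *Suppose that there are $g_1,\dots,g_k\in\mathcal H$ and points $x_0,\dots,x_k$ with $g_j(x_0)=0$, $g_j(x_j)=M$, and $g_j(x_i)=-M$ for $i\notin\{0,j\}$. Then $\liminf\inf_{\hat f}\mathcal R(\hat f,\mathcal H)\ge1-1/k$.*

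*Consequently, whether the supremum is over all admissible spaces or only the convex ones,*

$$\sup_{\mathcal H}\ \liminf\ \inf_{\hat f}\mathcal R(\hat f,\mathcal H)=\sup_{\mathcal H}\ \limsup\ \inf_{\hat f}\mathcal R(\hat f,\mathcal H)=1 .$$

For convex $\mathcal H$, the estimator can be made proper by returning a member of $\mathcal H$ when $\mathcal S$ is empty. Since $K(\phi)\ge L_\epsilon>1$, no gain is asymptotically minimax on any convex space in Theorem 5(2). Under a second moment, every gain needs asymptotically at least twice the optimal sample size there.

### 5.2 Scope of the Results

The optimal scales depend on $v$, $\epsilon$ and $\delta$, as Catoni's does, and Theorem 5 does not cover data-driven scales. We do not treat $\epsilon>1$ or $q\ge p'$. We also make no claim that $\hat f_{k,\eta}$ can be computed efficiently.

## 6. Conclusion

Under a heavy-tailed response, the high-confidence error of EGM can be reduced to $2K(\phi)r$ by tuning the scale, and to $2L_\epsilon r$ by also choosing the gain. No proper estimator improves on the latter in the worst case. Averaging hypotheses lowers the error to $r$, and no estimator does better.

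## Appendix: Lemmas and Collected Proofs

Dividing $Y$, $\mathcal H$ and $\sigma$ by $2M$, and $v$ by $(2M)^p$, leaves $\mathcal R$ and $\sigma/a$ unchanged. We therefore take $M=1/2$, so that

$$r=at/n=va^{-\epsilon},\qquad a\to\infty,\qquad r\to0 .$$

Constants $C$ may depend on fixed parameters, but not on $n$, $\delta$, $\rho$ or the net radius $\gamma$. Terms $o(1)$ may depend on $\gamma$, but are uniform in $\rho$ and in the hypothesis.

We use Bernstein's inequality in the following form. If $|\zeta|\le\beta$, then with probability at least $1-2e^{-x}$,

$$|(P_n-P)\zeta|\le\sqrt{2xP\zeta^2/n}+2\beta x/n .$$

### A.1 Lemmas

The first lemma is a standard chaining argument with truncation; compare [6, 11].

**Lemma 8.** *Let $\mathcal F$ be admissible and $W=\min\{|y|+1,a\}$. Let $(\xi_f)_{f\in\mathcal F}$ be functions of $(x,y)$ with $|\xi_f-\xi_{f'}|\le C\|f-f'\|_\infty W$. Fix $\gamma\in(0,1)$, and let $f^0$ be a point nearest to $f$ in a minimal $\gamma$-net. With probability at least $1-4\delta^2$,*

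$$\sup_{f\in\mathcal F}|(P_n-P)(\xi_f-\xi_{f^0})|\le(C\gamma+o(1))\,r .$$

*Proof.* For $j\ge1$, let $\gamma_j=2^{-j}\gamma$, and let $f^j$ be nearest to $f$ in a minimal $\gamma_j$-net. Put $t_j=2t+j+2c\gamma_j^{-q}$ and $a_j=(n/t_j)^{1/p}$. There are at most $\exp(2c\gamma_j^{-q})$ links $\zeta=\xi_{f^j}-\xi_{f^{j-1}}$, and each satisfies $|\zeta|\le C\gamma_jW$.

Since $PW^p\le C$, the function $\zeta\mathbb I_{\{W\le a_j\}}$ is bounded by $C\gamma_ja_j$ and has second moment at most $C\gamma_j^2a_j^{2-p}$. Apply Bernstein's inequality with $x=t_j$ and take a union bound over all links and levels. Outside an event of probability $2\delta^2$,

$$|(P_n-P)\zeta\mathbb I_{\{W\le a_j\}}|\le C\gamma_ja_j^{-\epsilon}.$$

The remaining part satisfies $|\zeta|\mathbb I_{\{W>a_j\}}\le C\gamma_ja_j^{-\epsilon}W^p$. Because $W^p\le nv/t$, Bernstein's inequality with $x=2t$ gives $P_nW^p\le C$ outside another event of probability $2\delta^2$.

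The links sum uniformly to $\xi_f-\xi_{f^0}$. As $q<p'$, the supremum is at most

$$C\sum_{j\ge1}\gamma_j(t_j/n)^{1/p'}\le C\big(\gamma+\gamma^{1-q/p'}t^{-1/p'}\big)r .\qquad∎$$

**Lemma 9.** *Let $E_1,\dots,E_J$ be disjoint sets with $\rho(E_j)=\nu_jt/n$, and let $N_j$ count the observations in $E_j$. For fixed $J$ and fixed $\nu_j,m_j>0$, the event that $N_j=\lfloor m_jt\rfloor$ for all $j$ has probability $e^{-(I+o(1))t}$, where*

$$I=\sum_j\big(m_j\log(m_j/\nu_j)-m_j+\nu_j\big).$$

*If $E_0$ is disjoint from these sets and $n\rho(E_0)\to\infty$, we may also require $N_0=(1+o(1))n\rho(E_0)$.*

*Proof.* Put $n_j=\lfloor m_jt\rfloor$ and $\ell=\sum_jn_j=O(t)$. The probability equals

$$\frac{n!}{(n-\ell)!\,n^\ell}\ \prod_j\frac{(\nu_jt)^{n_j}}{n_j!}\ \Big(1-\frac tn\sum_j\nu_j\Big)^{n-\ell}.$$

The first factor is $e^{O(t^2/n)}=e^{o(t)}$, and Stirling's formula gives the claim. Conditionally on the event, $N_0$ is binomial with mean $(1+o(1))n\rho(E_0)$, so Chebyshev's inequality gives the last assertion. ∎

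### A.2 Proof of Theorem 4

Since $e^{\pm\operatorname{arsinh}u}=\pm u+\sqrt{1+u^2}$, the definition of $b_1$ shows that $\operatorname{arsinh}u$ lies between the two bounds in (2), for every $\epsilon$.

**Part 1.** Here $b_1=1/2$. Take $\lambda^2=6,12,3,12$ for the quartic, triweight, Gaussian and Cauchy gains, respectively. With $x=u^2/12$, the ratios $s_\lambda(u)/u$ are, in that order,

$$(1-2x)_+\le(1-x)_+^2\le e^{-2x}\le(1+x)^{-2}.$$

It suffices to check the lower bound in (2) for the first and the upper bound for the last.

The lower bound in (2) is nonpositive for $u\ge2$. On $[0,2]$, the function $u-u^3/6+\log(1-u+u^2/2)$ starts at $0$ and has derivative

$$\frac{u^2}{2}\Big(\frac1{1-u+u^2/2}-1\Big)\ge0 .$$

This proves the lower bound. For the Cauchy gain,

$$s_\lambda'(u)=\frac{1-3x}{(1+x)^3}\le\frac1{1+6x}\le\frac1{\sqrt{1+u^2}},$$

so $s_\lambda(u)\le\operatorname{arsinh}u$. This proves the upper bound.

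Both bounds in (2) equal $u-u^3/6+O(u^4)$ near $0$. An exactly mean-calibrated gain has $s_\lambda(u)=u$ near $0$, so it violates (2) for every $\lambda$. For the cosine gain, the expansion forces $s_\lambda(u)=\sin u$ on $(0,\pi/2)$. Then $s_\lambda$ vanishes on $(\pi/2,2)$, where the lower bound is positive.

**Part 2.** Each score in Table 1 satisfies

$$s'(u)\le(s(u)/u)^3 \tag{3}$$

inside its support. To see this, put $x=u^2$.

- For $s(u)=u(1-x)^j$ with $j=0,1,2$, it reads $1-2jx/(1-x)\le(1-x)^{2j}$, which follows from Bernoulli's inequality.
- For the Cauchy gain it reads $1-3x\le(1+x)^{-3}$, and for the Gaussian gain $1-x\le e^{-x}$.
- For the cosine gain it is the classical inequality $\cos y\le(\sin y/y)^3$ on $(0,\pi/2)$; see [15].

Inequality (3) is inherited by every $s_\lambda$.

Suppose that (2) holds. Choose $z>0$ with $\cosh z=1/\epsilon$. At $u=\sinh z$ the supremum defining $b_1$ is attained, so both bounds in (2) are tangent to $\operatorname{arsinh}$ there. Thus $s_\lambda$ is positive on both sides of this point, which must be interior to the support. It follows that $s_\lambda(\sinh z)=z$ and $s_\lambda'(\sinh z)=1/\cosh z$. Now (3) gives $(\sinh z/z)^3\le\cosh z$. This contradicts Lazarević's inequality $(\sinh z/z)^3>\cosh z$, valid for $z\ne0$ [15].

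**Part 3.** For $\lambda=R$, the function $s_\lambda$ equals $\operatorname{arsinh}u$ on $(0,R)$ and $0$ beyond $R$. So (2) holds as soon as $b_1R^\epsilon\ge1$. Since $1+\log x\le x$,

$$b_1=\epsilon^\epsilon\exp\Big(-\frac12\int_{1-\epsilon}^{1+\epsilon}(1+\log x)\,dx\Big)\ge(\epsilon/e)^\epsilon .$$

Hence $R\ge e/\epsilon$ suffices.

**Part 4.** Here $s_\lambda(u)=u\mathbb I_{\{|u|<\lambda\}}$, so

$$B(\lambda)=\max\{(e^\lambda-1-\lambda)\lambda^{-p},\ \lambda^{-\epsilon}\}.$$

The first term increases, the second decreases, and they meet at $\lambda_0$. Apply Proposition 3. ∎

### A.3 Proof of Theorem 5(1)

We may assume $0<\tau<\infty$. Take $\theta=0$ for a general space, and any fixed $\theta\in[0,1)$ for a convex space. Write $\bar\theta=(1+\theta)/2$ and

$$F_y(z)=\frac{\sigma^2}{2c_0}\,\phi\Big(\frac{y-z}\sigma\Big),\qquad\text{so that}\qquad F_y'(z)=\sigma s\Big(\frac{y-z}\sigma\Big)\ \text{ a.e.}$$

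For $f\in\mathcal H$, put $h=f-f^\star$, so that $|h|\le1$, and define

$$\xi_f=\frac{F_y(f)-F_y(f^\star+\theta h)}{1-\theta}=\frac{\sigma}{1-\theta}\int_\theta^1h\,s\Big(\frac{y-f^\star-wh}\sigma\Big)dw .$$

The integral is read as $0$ where $h=0$. Since $f^\star+\theta h\in\mathcal H$, we have $P_n\xi_f\ge0$ for $f=f_{\mathbf z,\sigma}$.

**Step 1: Hypotheses in a net.** Fix $\lambda>0$. For $|h|\le1$ and $u\in U$, convexity of the exponential and oddness of $s$ give

$$e^{\lambda hs(u)}-1\le|h|\big(e^{\lambda s(u\operatorname{sgn}h)}-1\big)\le\lambda hu+B(\lambda)|h||\lambda u|^p .$$

Apply Jensen's inequality to the integral over $w$, and use $\mathbb E(Y-f^\star|X)=0$. This yields

$$Pe^{\lambda\xi_f/\sigma}\le1-\frac\lambda\sigma\bar\theta\|h\|^2+B(\lambda)\Big(\frac\lambda\sigma\Big)^p\,\mathbb E\big[|h|(|Y|+1)^p\big].$$

By Minkowski's inequality, the last expectation is at most $(v^{1/p}+\|h\|^{1/p})^p\le v+C\|h\|^{1/p}$.

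Let $N$ be the size of a minimal $\gamma$-net, and put $K_\lambda=\tau/\lambda+B(\lambda)(\lambda/\tau)^\epsilon$. Apply the exponential Markov inequality at level $\delta/(2N)$, noting that $\log(2N)=o(t)$. With probability at least $1-\delta/2$, every $f$ in the net satisfies

$$P_n\xi_f+\bar\theta\|h\|^2\le\big(K_\lambda+C\|h\|^{1/p}+o(1)\big)r. \tag{4}$$

**Step 2: All hypotheses.** By (1), for almost every $z\in[-1/2,1/2]$,

$$|F_y'(z)|\le CW,\qquad |F_y'(z)-(y-z)|\le C\sigma^{-\epsilon}(|y|+1)^p .$$

The first bound allows us to apply Lemma 8. If $F_y(z)$ were replaced by $-(y-z)^2/2$, the mean of $\xi_f$ would be exactly $-\bar\theta\|h\|^2$. The second bound therefore shows that $f\mapsto P\xi_f+\bar\theta\|h\|^2$ is $Cr$-Lipschitz in the sup-norm.

Combine these facts with (4). With probability at least $1-\delta/2-4\delta^2\ge1-\delta$, every $f\in\mathcal H$ satisfies

$$P_n\xi_f+\bar\theta\|h\|^2\le\big(K_\lambda+C(\|h\|+\gamma)^{1/p}+o(1)\big)r .$$

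**Step 3: The maximizer.** For $f=f_{\mathbf z,\sigma}$, this first gives $\|h\|^2\le Cr=o(1)$. Substituting back,

$$\bar\theta\|h\|^2\le\big(K_\lambda+C\gamma^{1/p}+o(1)\big)r .$$

Take the upper limit, let $\gamma\to0$, and minimize over $\lambda$. The choice $\theta=0$ gives $2K(\phi,\tau)$, and letting $\theta\to1$ gives $K(\phi,\tau)$. ∎

### A.4 Proof of Theorem 5(2)

Only the lower bounds remain to be proved.

**Step 1: A family of laws.** Take constants $\kappa,\nu_j,m_j>0$ and distinct nonzero numbers $z_j$, for $1\le j\le J$. With $I$ as in Lemma 9, suppose that

$$\sum_j\nu_j|z_j|^p<1,\qquad I<1. \tag{5}$$

Let $z_{j,n}\to z_j$. Put mass $1-\kappa r$ at $(x_0,0)$ and mass $\nu_jt/n$ at each outlier $(x_1,-\frac12+az_{j,n})$. Put the remaining mass, which is $(1+o(1))\kappa r$, at $(x_1,-\frac12+y_0)$. Choose $y_0$ so that $f^\star=-g_\circ$. Then

$$y_0\to-\kappa^{-1}\sum_j\nu_jz_j,\qquad \mathbb E|Y|^p\to v\sum_j\nu_j|z_j|^p<v,$$

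so Assumption 2 eventually holds.

By Lemma 9, there is an event of probability greater than $\delta$ on which the $j$-th outlier occurs $N_j=\lfloor m_jt\rfloor$ times and the point $(x_1,-\frac12+y_0)$ occurs $N_0=(1+o(1))\kappa at$ times. We work on this event. For $w\in[0,1]$, put

$$\Gamma(w)=\frac1{at}\sum_{i:X_i=x_1}\Big[F_{Y_i}\big(w-\tfrac12\big)-F_{Y_i}\big(-\tfrac12\big)\Big].$$

The function $(2w-1)g_\circ$ equals $w-\frac12$ at $x_1$ and has maximal gain at $x_0$. Hence $\hat w=f_{\mathbf z,\sigma}(x_1)+\frac12$ maximizes $\Gamma$, over $\{0,1\}$ for the two-point space and over $[0,1]$ for a convex space. The squared error is at least $\kappa r\hat w^2$.

By (1), if $\sigma\to\infty$, the $N_0$ ordinary points contribute $-w\sum_j\nu_jz_j-\kappa w^2/2+o(1)$ to $\Gamma(w)$. In Steps 2 and 3 we obtain, uniformly in $w$,

$$\Gamma(w)=\Delta w-\kappa w^2/2+o(1), \tag{6}$$

with $\Delta>0$ independent of $\kappa$. For the two-point space, every $\kappa<2\Delta$ then forces $\hat w=1$. For a convex space, $\kappa=\Delta$ forces $\hat w\to1$. Thus $\liminf\mathcal R$ is at least $2\Delta$ and $\Delta$, respectively.

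**Step 2: The case $0<\tau<\infty$.** For $u_j\in U$, take $z_j=\tau u_j$ and $z_{j,n}=\sigma u_j/a$. Differentiability of $\phi$ at $u_j$ gives (6) with

$$\Delta=\tau\sum_j\big(m_js(u_j)-\nu_ju_j\big).$$

Fix $0<\Delta_0<K(\phi,\tau)$. For $u\in U$, define the concave function

$$G_u(\lambda)=\frac{\lambda\Delta_0}\tau-\frac{e^{\lambda s(u)}-1-\lambda u}{|\tau u|^p},\qquad\lambda\ge0 .$$

Definition 2 implies that $\inf_uG_u(\lambda)<1$ for each $\lambda\ge0$. Choose $u_1$ with $s(u_1)>0$. Then $G_{u_1}$ tends to $-\infty$ exponentially, so $\{G_{u_1}\ge1\}$ is compact. Hence finitely many distinct points $u_1,\dots,u_J$ satisfy $\min_jG_{u_j}<1$ on all of $[0,\infty)$.

The convex set

$$\{y\in\mathbb R^J:\ \text{for some }\lambda\ge0,\ y_j\le G_{u_j}(\lambda)\text{ for all }j\}$$

is therefore disjoint from $(1,\infty)^J$. Separation gives probability weights $\omega_j$ with $\sum_j\omega_jG_{u_j}\le1$ on $[0,\infty)$.

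Fix $\eta>0$. Since $G_{u_1}$ is bounded above, we can move a little weight to $u_1$ so that $\omega_1>0$ and $G:=\sum_j\omega_jG_{u_j}\le1+\eta$. Discard the zero weights. Each $G_u$ grows at most linearly, so $G$ attains its maximum at some $\lambda^*\ge0$. There $G'(\lambda^*)\le0$ and $\lambda^*G'(\lambda^*)=0$. Set

$$\nu_j=\frac{\omega_j}{(1+2\eta)|\tau u_j|^p},\qquad m_j=\nu_je^{\lambda^*s(u_j)} .$$

Then $\sum_j\nu_j|z_j|^p=1/(1+2\eta)$, and direct substitution gives

$$(1+2\eta)I=G(\lambda^*)-\lambda^*G'(\lambda^*)\le1+\eta,\qquad(1+2\eta)\Delta=\Delta_0-\tau G'(\lambda^*)\ge\Delta_0 .$$

So (5) holds. Let $\eta\to0$ and $\Delta_0\to K(\phi,\tau)$.

**Step 3: The case $\tau=\infty$.** Take $J=1$, $z_{1,n}=z$, $\nu_1=z^{-p}/2$ and $m_1=z^{-1/2}$, for a large fixed $z$. Since $az/\sigma\to0$, (1) gives (6) with $\Delta=(m_1-\nu_1)z$. As $z\to\infty$, we have $I\to0$ and $\Delta\to\infty$.

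**Step 4: The case $\tau=0$.** For a small fixed $z>0$, take $J=1$, $m_1=\nu_1=z^{-p}/2$, $\kappa=\nu_1z$ and $z_{1,n}=-z+1/a$. Then (5) holds and $y_0=1$ exactly.

Move from any $w\le1/2$ to $w=1$. The total gain of the ordinary points rises by at least

$$N_0\big(\phi(0)-\phi(1/(2\sigma))\big)\ge C^{-1}N_0\min\{1,\sigma^{-2}\}.$$

The total gain of the outliers falls by at most $CN_1\min\{1,\sigma^{-1}\}$. Since $N_0/N_1$ is of order $a$ and $a/\max\{1,\sigma\}\to\infty$, the rise dominates. Thus $\hat w>1/2$, and $\liminf\mathcal R\ge\kappa/4=z^{-\epsilon}/8$. Let $z\to0$. ∎

### A.5 Proof of Theorem 6

The upper bound follows from Theorem 5(1), applied to the hyperbolic gain with $R=e/\epsilon$ at its best scale.

For the lower bound, we place a scalar two-point problem on the rare point $x_1$. Fix $0<\beta<1$ and $\nu>0$, and put $z=\nu^{-1/p}$ and $\kappa=2\beta\nu z$. Let $\rho_\pm$ give mass $\nu(1\pm\beta)t/(2n)$ to $(x_1,az)$ and mass $\nu(1\mp\beta)t/(2n)$ to $(x_1,-az)$. Put mass $1-\kappa r$ at $(x_0,0)$ and the rest at $(x_1,0)$. Then $\mathbb E|Y|^p=v$, and the regression functions are $\pm g_\circ$, at squared distance $\kappa r$.

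Consider the event that both outliers occur exactly $\lfloor t\nu\sqrt{1-\beta^2}/2\rfloor$ times. The two sample laws coincide on this event. By Lemma 9, its probability is $e^{-(I+o(1))t}$ with $I=\nu(1-\sqrt{1-\beta^2})$. Under one of the two laws, a proper estimator returns the wrong function with at least half this probability, which eventually exceeds $\delta$ if $I<1$. Letting $I\uparrow1$ gives

$$\liminf\ \inf_{\hat f\ \mathrm{proper}}\mathcal R\ge2\beta\big(1-\sqrt{1-\beta^2}\big)^{-1/p'} .$$

As $\sqrt{1-\beta^2}\uparrow\epsilon$, the right side tends to $2L_\epsilon$. ∎

### A.6 Proof of Theorem 7

Write $u=\mu y$ and $\bar u=\min\{|u|,1\}$. For values $f,g\in[-\frac12,\frac12]$ and $h=g-f$, decompose

$$T_{f,g}=T^0+d,\qquad T^0=1+hu+b|u|^p,\qquad d=-\mu hf .$$

Since $b>b_0$, the function $1-|u|+b|u|^p$ is positive and superlinear. Since also $\mu\to0$, we eventually have

$$\min\{T^0,T_{f,g}\}\ge\frac{1+|u|}C,\qquad\Big|\frac1{T^0}-1\Big|\le C\bar u,\qquad\Big|\frac1{T_{f,g}}-1\Big|\le C(\bar u+|d|). \tag{7}$$

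**Step 1: The truth is retained.** The space $\mathcal H_k$ is admissible, with $kc$ in place of $c$. For $g\in\mathcal H_k$, let $\xi_g=\mu^{-1}(1-1/T_{f^\star,g})$. Because $\mu r=p't/n$, we have $f^\star\in\mathcal S$ exactly when $\sup_gP_n\xi_g\le(1+2\eta)r$.

The inequality $e^{1-1/T}\le T$ gives

$$Pe^{\mu\xi_g}\le1+b\mu^pv=1+\frac{(1+\eta)t}{\epsilon n}.$$

Note that $1+(1+\eta)/\epsilon\le(1+\eta)p'$. By the exponential Markov inequality, with probability at least $1-\delta/2$, every $g$ in a minimal $\gamma$-net satisfies $P_n\xi_g\le(1+\eta+o(1))r$.

The increments are

$$\xi_g-\xi_{g'}=\frac{(g-g')(y-f^\star)}{T_{f^\star,g}\,T_{f^\star,g'}} .$$

By (7), they satisfy the condition of Lemma 8. The numerator has mean zero, and the reciprocal of the denominator differs from $1$ by at most $C\mu^\epsilon(|y|+1)^\epsilon$. Hence $|P(\xi_g-\xi_{g'})|\le Cr\|g-g'\|_\infty$. Choosing $\gamma$ small in terms of $\eta$, we conclude that $f^\star\in\mathcal S$ with probability at least $1-\delta/2-4\delta^2$.

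**Step 2: A pointwise inequality.** Let $f_1,\dots,f_k\in[-\frac12,\frac12]$ have mean $g$. Write $\langle\cdot\rangle$ for the average over $j$, and put $h_j=g-f_j$ and $V=\langle h_j^2\rangle$. We claim that, for every $y$,

$$\big\langle1-1/T_{f_j,g}\big\rangle\ge\mu(1-C\mu)V. \tag{8}$$

The $h_j$ have mean zero and lie in $[g-\frac12,g+\frac12]\subset[-1,1]$. So the numbers $T_j^0$ have mean $1+b|u|^p$ and lie in an interval $[T_-,T_+]\subset(0,\infty)$ of length $|u|$. On this interval, $1/T\le(T_-+T_+-T)/(T_-T_+)$. Writing $\alpha=1-T_-<1$, we obtain

$$\big\langle1-1/T_j^0\big\rangle\ge\frac{D}{T_-T_+},\qquad D=b|u|^p-\alpha(|u|-\alpha).$$

If $\alpha\le0$, then $\alpha(|u|-\alpha)\le0$. If $0<\alpha<1$, the definition of $b_0$ gives

$$\alpha(|u|-\alpha)=\alpha^2\big(|u|/\alpha-1\big)\le b_0\alpha^{2-p}|u|^p\le b_0|u|^p .$$

In both cases $D\ge\eta b_0|u|^p$. Moreover,

$$T_-T_+=D+T_-+T_+-1-b|u|^p\le D+1+|u|+b|u|^p .$$

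Therefore $\langle1-1/T_j^0\rangle\ge c_1\bar u^p\ge c_1\bar u^2$ for a constant $c_1>0$.

It remains to restore the terms $d_j=-\mu h_jf_j$. They satisfy $\langle d_j\rangle=\mu V$ and $\langle d_j^2\rangle\le\mu^2V$. By (7),

$$\frac1{T_j^0}-\frac1{T_{f_j,g}}=\frac{d_j}{T_j^0\,T_{f_j,g}}\ge d_j-C|d_j|(\bar u+|d_j|).$$

The left side of (8) is thus at least $c_1\bar u^2+\mu V-C\bar u\mu\sqrt V-C\mu^2V$. Minimizing over $\bar u$ proves (8).

**Step 3: The empirical error.** Suppose that $f^\star\in\mathcal S$. The set $\mathcal S$ is compact, so a tuple of maximal spread exists. Apply (8) to this tuple at each observation and average. Since each $f_j\in\mathcal S$ and $\bar f\in\mathcal H_k$, we get

$$V_n\le(1+2\eta+o(1))r .$$

Replacing $f_j$ by $f^\star$ changes the spread by

$$\frac1k\Big(\|f^\star-\bar f\|_n^2-\|f_j-\bar f\|_n^2\Big)-\frac1{k^2}\|f^\star-f_j\|_n^2,$$

which is nonpositive by maximality. Average over $j$, using $\langle\|f^\star-f_j\|_n^2\rangle=\|f^\star-\bar f\|_n^2+V_n$. This gives

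$$\|\bar f-f^\star\|_n^2\le\frac{k+1}{k-1}V_n\le\Big((1+2\eta)\frac{k+1}{k-1}+o(1)\Big)r. \tag{9}$$

**Step 4: The population error.** Fix a new $\gamma\in(0,1)$, and apply Lemma 8 to the functions $(g-f^\star)^2$, $g\in\mathcal H_k$. Outside an event of probability $o(\delta)$, Bernstein's inequality with $x=2t$ shows that every net point $g^0$ satisfies

$$(P-P_n)(g^0-f^\star)^2\le C\|g^0-f^\star\|\sqrt{t/n}+Ct/n .$$

Since $p'\ge2$, we have $\sqrt{t/n}\le Cr$, and also $t/n=o(r)$. Hence

$$\|\bar f-f^\star\|^2\le\|\bar f-f^\star\|_n^2+\big(C\|\bar f-f^\star\|+C\gamma+o(1)\big)r .$$

Together with (9), this first gives $\|\bar f-f^\star\|=o(1)$, and then the bound in (9) for the population norm, up to $C\gamma r$. The total failure probability is $\delta/2+o(\delta)$. Letting $\gamma\to0$ proves part 1.

**Step 5: The lower bound.** We use a many-hypothesis version of the unseen-outlier construction of [5]. Fix $0<\nu<1$. Let $Q$ put mass $\nu r$ at each $(x_i,-\frac12)$, $1\le i\le k$, and the rest at $(x_0,0)$. Obtain $\rho_j$ from $Q$ by moving mass $\nu t/n$ from $(x_j,-\frac12)$ to $(x_j,a-\frac12)$. Under $\rho_j$, the regression function is $g_j$ and $\mathbb E|Y|^p\to\nu v<v$.

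All these laws have the same $X$-marginal. At each $x_i$ with $i\ge1$, the values $g_1(x_i),\dots,g_k(x_i)$ have variance $k^{-1}(1-k^{-1})$. So every function $f$ satisfies

$$\frac1k\sum_{j=1}^k\|f-g_j\|^2\ge(1-1/k)\,\nu r .$$

For any estimator there is therefore a $j$ such that the event $E=\{\|\hat f-g_j\|^2\ge(1-1/k)\nu r\}$ has $Q^n(E)\ge1/k$.

On the support of $Q^n$, the likelihood ratio of $\rho_j^n$ to $Q^n$ is $(1-1/a)^{N_j}$, where $N_j$ counts the observations at $x_j$. With $Q^n$-probability tending to one, $N_j=(1+o(1))\nu at$. Hence, eventually,

$$\rho_j^n(E)\ge\big(1/k-o(1)\big)e^{-(\nu+o(1))t}>\delta .$$

Letting $\nu\uparrow1$ proves part 2.

For every $k$, suitable functions $g_1,\dots,g_k$ exist by Tietze's theorem. Their convex hull is compact and finite-dimensional, hence admissible. Letting $k\to\infty$ and $\eta\to0$ in parts 1 and 2 gives the last assertion. ∎
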